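# Distributed Learning of Nuclear-Norm Models Below the Maurey Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, De Sa, Foster and Sridharan showed that $\ell_1/\ell_\infty$-bounded linear models cannot be learned at the centralized rate with communication sublinear in the number of parameters. They avoided this obstacle, for vectors and for matrices, by bounding the features in a stronger norm. We ask whether matrices need the stronger assumption, and find that they do not.

Consider $d\times d$ linear models of bounded nuclear norm, features of bounded spectral norm, and $N$ examples on $m$ machines. Proper learning at the centralized rate takes $\tilde\Theta(md\min\{d,\sqrt N\})$ bits for Lipschitz losses and $\tilde\Theta(md\min\{d,N^{1/4}\})$ bits for smooth losses. The algorithm makes one pass, and the rank of its state is about the square root of the rank that Maurey sparsification uses.

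## 1 Introduction

A learner holding $N$ independent examples looks for a model whose risk is close to the best in a given class. When the examples are divided among $m$ machines, $n=N/m$ apiece, the learner also pays for every bit the machines exchange. Acharya, De Sa, Foster and Sridharan (2019), henceforth ADFS, asked when the centralized excess risk can be attained with fewer bits than the model has parameters.

For $\ell_1$-bounded weights and $\ell_\infty$-bounded features, they proved that this is impossible in general. Their remedy was to bound the features in $\ell_q$ for a finite $q$ and to sparsify the iterates of mirror descent. They carried the remedy over to matrices, but gave no matrix version of the impossibility result. This leaves a question:

> *Do matrix models need the remedy? How many bits does it take to learn a nuclear-norm-bounded model when the features are bounded only in spectral norm?*

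### 1.1 Sublinear Communication for Nuclear-Norm Models?

Write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and spectral norms. In the *$S_1/S_\infty$ setting*,
$$\mathcal W=\{W\in\mathbb R^{d\times d}:\|W\|_1\le1\},\qquad L_{\mathcal D}(W)=\mathbb E_{(X,y)\sim\mathcal D}\,\phi(\langle W,X\rangle,y),\qquad \|X\|\le1 .$$
The link $\phi(\cdot,y)$ is convex and $1$-Lipschitz on $\mathbb R$. Its derivative is $\beta$-Lipschitz for some $\beta\in[1,\infty]$. The value $\beta=\infty$ means that no smoothness is assumed, and $\phi'$ then denotes a fixed subgradient.

The centralized rate is $\varepsilon\asymp\sqrt{\log d/N}$. Matrix multiplicative weights (Tsuda et al., 2005) attains it with $\tilde O(d^2)$ bits per machine. The lower bound of ADFS, applied to diagonal matrices, forces only about $d$ bits per machine.

Maurey sparsification suggests an intermediate target. It compresses a good model, once one has been found, to rank $1/\varepsilon^2\approx N$ for Lipschitz losses and to rank $1/\varepsilon\approx\sqrt N$ for smooth losses.

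### 1.2 Contributions

The answer is governed by
$$r=\min\{d,\ \sqrt N,\ \sqrt\beta\,N^{1/4}\}.$$

- Every protocol that outputs an element of $\mathcal W$ and attains the centralized rate for the Huber link sends $\tilde\Omega(mdr)$ bits (Theorem 1).
- For every link, a serial protocol attains that rate with $\tilde O(dr)$ bits per machine, even with one example per machine (Theorem 2).

Thus, up to logarithms, messages can be shorter than one example exactly when $N\ll d^2$ for Lipschitz losses, and exactly when $N\ll d^4$ for smooth losses.

Proposition 5 of ADFS covers general convex losses. It assumes a Schatten-$q$ bound with $2\le q<\infty$ and sends $\tilde O(d(m^{2q-1}+N^{q/2}))$ bits. Since $m\sqrt N\le m^2+N$, for linear models we remove that assumption with no increase in communication beyond logarithms.

### 1.3 Related Work

Allen-Zhu and Li (2017) and Carmon et al. (2019) play low-rank sketches of matrix mirror descent, but need access to the sum of all past gradients. For *linear* losses fixed in advance, arXiv:2612.21107 obtains regret $O(\sqrt{N\log d\log N})$ while storing one vector and one scalar. Plain Oja iteration can have linear regret in that setting (arXiv:2612.14446).

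With a nonlinear link the gradients depend on the learner's randomness, so guarantees for fixed sequences do not apply. The usual repair is online boosting (Beygelzimer et al., 2015). It runs $\beta/\varepsilon$ linear learners, or $1/\varepsilon^2$ after smoothing, which is the Maurey count again.

Square-root savings are familiar offline. They appear in the rank bound of Pataki (1998), in the Burer–Monteiro analysis of Boumal et al. (2016), and in the trace estimator of Meyer et al. (2021). We obtain the saving in a single pass.

Several of our tools are borrowed:

- Complex interpolation between a matrix sum and an ordered product is due to Sutter et al. (2017). The half-disc version is due to Garg et al. (2018).
- Restarting on geometric blocks follows Daniely et al. (2015).
- Hiding small perturbations by randomly shifted rounding goes back to Saks and Zhou (1999).
- The information inequality in our lower bound follows Barnes et al. (2020).

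The main new ingredient is a pair of sketches at very different scales, described in Section 3.

## 2 Matrix Models: Basic Results

### 2.1 Preliminaries

We use the communication model of ADFS. The machines speak once each, in order. Machine $i$ sees its own examples and the earlier messages, and sends $b_i$ bits. Local computation is unrestricted. The output $\hat W$ is a function of the messages and must lie in $\mathcal W$. Throughout, $d\ge2$ and $W^\star$ minimizes $L_{\mathcal D}$ over $\mathcal W$.

It is convenient to work with positive semidefinite matrices. For a feature matrix $X$, and for $\rho\in\mathbb C^{2d\times2d}$ with $\rho\succeq0$ and upper right block $\rho_{12}$, put
$$\mathsf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \mathsf W(\rho)=2\operatorname{Re}\rho_{12}.$$
Then $\|\mathsf X\|=\|X\|$ and $\operatorname{tr}(\rho\mathsf X)=\langle\mathsf W(\rho),X\rangle$. Hence $\mathsf W(\rho)\in\mathcal W$ whenever $\operatorname{tr}\rho\le1$.

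Conversely, let $W\in\mathcal W$ have singular value decomposition $\sum\sigma_ju_jv_j^\top$. Then $W=\mathsf W(\rho)$ for the trace-one matrix
$$\rho=\sum_j\frac{\sigma_j}2\binom{u_j}{v_j}\binom{u_j}{v_j}^{\!\top}+\frac{1-\|W\|_1}{2d}I .$$

### 2.2 $S_1/S_\infty$-Bounded Models: A Lower Bound

Let $h_\beta(s)$ equal $\beta s^2/2$ for $|s|\le1/\beta$ and $|s|-1/(2\beta)$ otherwise, with $h_\infty(s)=|s|$.

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $e^{-cd}\le\varepsilon\le c$, and $\phi(p,y)=h_\beta(p-y)$. If a protocol, possibly using shared randomness, has expected excess risk at most $\varepsilon$ for every $\mathcal D$, then*
$$\sum_{i=1}^m b_i\ \ge\ c\,\frac{d}{n\varepsilon^2}\,\min\Big\{d,\ \frac1\varepsilon,\ \sqrt{\frac\beta\varepsilon}\Big\}.$$

At $\varepsilon\asymp\sqrt{\log d/N}$ this is $\Omega(mdr/\log^{3/2}d)$, valid for $\log d\ll N\le e^{cd}$.

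In the hard instance, half of the examples force the model to have about $r$ comparable singular values. The other half carry a weak signal about $r$ unknown directions. The model has too little norm left to profit fully from just a few of these directions, so the machines must jointly estimate about $rd$ parameters. The proof is in Appendix B.

## 3 Two-Scale Sketching

The algorithm keeps a few tall matrices and multiplies each by an exponential of the current gradient. Its parameters are
$$P=C_0dN,\quad \lambda=\ln P,\quad \Lambda=48\lambda,\quad \delta=P^{-13},\quad J=\big\lceil C_1\min\{\sqrt N,\sqrt\beta N^{1/4}\}\big\rceil,$$
where $C_0,C_1$ are large absolute constants.

Let $K=\max\{1,\lceil\log_4N\rceil\}$ and $\eta_l=2^{-l}\sqrt\lambda$. A *block of level $l$* is a nonempty set $(j4^l,(j+1)4^l]\cap[N]$ with $j$ an integer. Lemma 1 in Appendix A supplies a set $\mathcal Z$ of $O(\lambda)$ complex numbers with positive real part and modulus at most $2$.

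A *track* $e$ consists of a level $1\le l\le K$, a block $\mathcal I_e$ of that level, and a step size $z_e\in\eta_l\mathcal Z$. It is *active* in the rounds $t\in\mathcal I_e$. We write $x_e=\operatorname{Re}z_e$ and $w_e=\tanh(2x_e)$. In each round, $O(\lambda^2)$ tracks are active.

> **Algorithm 1 (Two-Scale Sketching).** Number the examples $t=1,\dots,N$, machine by machine. In round $t$:
>
> 1. For each track that begins now, draw $G_e,G_e'\in\mathbb C^{2d\times2J}$ with independent standard complex Gaussian entries. Set $U_e=[\,G_e,\ \delta G'_e\,]$.
> 2. Summing over active tracks, set
> $$\rho_t=\rho_t(U)=\frac{\sum_e w_eU_eU_e^*}{1+\sum_e w_e\|U_e\|_F^2},\qquad W_t=\mathsf W(\rho_t).$$
> 3. Draw $u_t$ uniformly from $[0,1)$ and set $\hat p_t=\lfloor N\langle W_t,X_t\rangle+u_t\rfloor/N$.
> 4. Let $c_t=\phi'(\hat p_t,y_t)$. Draw $\xi_t\in\{\pm1\}$ with mean $c_t/2$, and set $B_t=\frac12\xi_t(\hat p_tI-\mathsf X_t)$.
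> 5. For each active track, set $U_e\leftarrow \exp(z_eB_t)\,U_e/\sqrt{\cosh 2x_e}$.
> 6. After a machine's last example, round the matrices of the unfinished tracks to $O(\lambda^2)$ bits per entry and send them on.
>
> Return $W_T$, in rounded factored form, for a uniformly random $T\in[N]$.

The rounding is specified in Appendix C.3.

**Theorem 2.** *For all $d,m,n$ and $\beta\in[1,\infty]$, there is a serial protocol without shared randomness such that*
$$\mathbb E\,L_{\mathcal D}(\hat W)-L_{\mathcal D}(W^\star)\le O\Big(\sqrt{\frac{\log d}{N}}\Big).$$
*Each machine reads only the previous message and sends $O(dr\log^4(dN))$ bits. The output has rank $O(r\log^2(dN))$. The protocol is Algorithm 1 if $J\le d$, and matrix multiplicative weights otherwise.*

**Proof sketch.** Let $A$ be the product of the updates on one track. The prediction rule keeps $AG$ and $\delta AG'$ polynomially bounded. We want the same for $A$ itself, because interpolation between the step sizes then bounds the regret. The difficulty is that $A$ depends on $G$ and $G'$, so it may grow in directions that they miss. The two sketches deal with this together.

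- *The loud sketch $G$ misses few directions.* Missing $J$ specified directions has probability $P^{-\Omega(J^2)}$. The signs $\xi_t$ carry at most $N$ bits about $G$, and only $\tilde O(\beta\sqrt N)$ bits for a smooth link. So $A$ grows in fewer than $J$ directions.
- *The quiet sketch $G'$ misses none of those.* Because of the factor $\delta$, it affects the rounded predictions only along directions where $A$ has already grown. Each such direction is therefore fixed before $G'$ is examined along it, and the restriction of $G'$ to these directions is a well-conditioned Gaussian matrix.

The full proof is in Appendix C.

**Remark 1.** With $n=1$, Theorem 2 gives a one-pass algorithm that keeps $\tilde O(dr)$ bits between examples. By Theorem 1, this is the optimal memory for proper learning at the centralized rate.

## 4 Discussion

Theorems 1 and 2 determine the communication of proper $S_1/S_\infty$ learning up to logarithmic factors. Three questions remain.

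- Theorem 1 uses the constraint $\|\hat W\|_1\le1$. How much can an improper learner save?
- What is the right power of the logarithm?
- Can two-scale sketching reduce the memory of other adaptive matrix algorithms?

## A Basic Results

Let $\mathbb H_a=\{z\in\mathbb C:|z|\le a,\ \operatorname{Re}z\ge0\}$.

**Lemma 1.** *For $\Lambda\ge10$ there is a set $\mathcal Z\subset\mathbb H_2$ of $O(\Lambda)$ points with positive real part such that the following holds. Let $f$ be entire, with $|f|\le1$ on the imaginary axis and $|f|\le e^{4\Lambda}$ on $\mathbb H_2$. Then:*

*(a) $\ln|f(z)|\le4\Lambda\operatorname{Re}z$ on $\mathbb H_1$.*

*(b) If also $|f|\le e^{\Lambda/2}$ on $\mathcal Z$, then $|f|\le e^\Lambda$ on $\mathbb H_1$.*

**Proof.** The function
$$\omega(z)=\frac2\pi\arg\frac{2+iz}{2-iz}=\frac2\pi\arctan\frac{4\operatorname{Re}z}{4-|z|^2}$$
is bounded and harmonic inside $\mathbb H_2$. Its boundary values are $0$ on the diameter and $1$ on the arc. Since $\ln|f|$ is subharmonic, $\ln|f|\le4\Lambda\omega$. On $\mathbb H_1$ we have $\omega(z)\le\frac8{3\pi}\operatorname{Re}z$. This proves (a), and proves (b) where $\operatorname{Re}z\le1/4$.

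Cover $\mathbb H_1\cap\{\operatorname{Re}z\ge1/4\}$ by $O(1)$ discs of radius $1/8$ centered in that set. Let $\mathcal Z$ consist of $q=\lceil7\Lambda\rceil$ equally spaced points on the boundary of each disc.

For a center $z_0$, write $f(z_0+w/8)=\sum_j a_jw^j$. The doubled disc lies in $\mathbb H_2$, so Cauchy's estimate gives $|a_j|\le e^{4\Lambda}2^{-j}$. The terms with $j\ge q$ therefore contribute at most $1$ on $|w|\le1$. Discrete Fourier inversion at the $q$ points gives $|a_j|\le e^{\Lambda/2}+1$ for $j<q$. Hence $|f|\le q(e^{\Lambda/2}+1)+1\le e^\Lambda$ on the disc. ∎

For a family $U=(U_e)$ indexed by tracks, write $\|U\|_F^2=\sum_e\|U_e\|_F^2$.

**Lemma 2.** $\|\rho_t(U)-\rho_t(U')\|_1\le2\|U-U'\|_F$.

**Proof.** Concatenate the active matrices $\sqrt{w_e}\,U_e$ into $V$, and recall that $w_e\le1$. Then $\rho_t=\bar V\bar V^*$, where $\bar V=V/\sqrt{1+\|V\|_F^2}$. The map $V\mapsto\bar V$ is $1$-Lipschitz, because it is the gradient of $\sqrt{1+\|V\|_F^2}$, whose Hessian lies between $0$ and $I$. Finally,
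$$\|\bar V\bar V^*-\bar V'\bar V'^*\|_1\le(\|\bar V\|_F+\|\bar V'\|_F)\,\|\bar V-\bar V'\|_F\le 2\|\bar V-\bar V'\|_F .\qquad∎$$

## B Proofs from Section 2

**Proof of Theorem 1.** Put $d'=\lfloor d/2\rfloor$ and $\nu=10\varepsilon$. Let $k$ be the largest power of two with
$$k\le\min\Big\{\frac{d'}{100},\ \frac1{800\nu},\ \sqrt{\frac{\beta}{800\nu}}\Big\}.$$
It exists when $c$ is small and $d_0$ is large. All features are supported on the first $k$ rows and first $k+d'$ columns. We write the corresponding part of a model as $[W_1,W_2]$, where $W_1$ is $k\times k$.

*The distribution.* Draw $\Theta\in\mathbb R^{k\times d'}$ with independent $N(0,1)$ entries, and let $Q=\Theta/\sqrt{d'}$. Gordon's bounds (see Davidson and Szarek, 2001) state that
$$\sqrt{d'}-\sqrt k\le\mathbb E\sigma_{\min}(\Theta)\le\mathbb E\|\Theta\|\le\sqrt{d'}+\sqrt k .$$
Together with Gaussian concentration, they give $\mathbb E\sigma_{\min}(Q)\ge0.9$, $\mathbb E\|Q\|\le1.1$ and $\mathbb E\|Q\|^2\le2$.

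Given $\Theta$, an example has one of two types, each with probability $1/2$.

1. $X=[Z,0]$ and $y=\frac4{5k}\operatorname{tr}Z$. Here $Z=D_1HD_2$, where $H$ is an orthogonal Hadamard matrix and $D_1,D_2$ are independent diagonal matrices of uniform signs.
2. $X=[0,\,Y\mathbf 1\{\|Y\|\le1\}]$ and $y=2$. Here $Y=(\zeta+4\nu\Theta)/(4\sqrt{d'})$ for a fresh standard Gaussian matrix $\zeta$.

Let $\Delta=\|W_1-\frac4{5k}I\|_1\le2$. Two applications of Khintchine's inequality, with constant $1/\sqrt2$, give
$$\mathbb E|\langle M,Z\rangle|\ge\frac{\|M\|_F}{2\sqrt k}\ge\frac{\|M\|_1}{2k}\qquad\text{for every }M\in\mathbb R^{k\times k}.$$
By Jensen's inequality, the expected loss on the first type is at least
$$h_\beta\Big(\frac\Delta{2k}\Big)\ge\frac{\Delta^2}8\min\Big\{\frac\beta{k^2},\frac1k\Big\}\ge100\nu\Delta^2 .$$

On the second type, the loss is a constant minus $\langle W,X\rangle$. Its expectation is that constant minus $\nu\langle Q,W_2\rangle$, up to an error of at most $\kappa=\mathbb E[\|Y\|\mathbf 1\{\|Y\|>1\}\mid\Theta]$. Gaussian concentration gives $\mathbb E\kappa\le e^{-\Omega(d)}$, so $2\mathbb E\kappa\le\nu/100$ for suitable $c,d_0$.

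*A good model correlates with $Q$.* Let $O$ be the polar factor of $Q$. The model $\frac1k[\frac45I,\frac35O]$ lies in $\mathcal W$ and has zero loss on the first type. Its second block has inner product at least $\frac35\sigma_{\min}(Q)$ with $Q$.

Now let $[W_1,W_2]$ come from the protocol's output, and let $\sigma_1,\dots,\sigma_k$ be the singular values of $W_2$. Obtain $W_2'$ by clipping them at $4/(5k)$, so that $\|W_2'\|_F\le k^{-1/2}$. Then
$$1+\Delta\ \ge\ \big\|[\tfrac4{5k}I,W_2]\big\|_1=\sum_{j}\sqrt{\big(\tfrac4{5k}\big)^2+\sigma_j^2}\ \ge\ \tfrac45+\|W_2-W_2'\|_1 .$$
It follows that
$$\langle Q,W_2\rangle\le\langle Q,W_2'\rangle+\|Q\|(\tfrac15+\Delta)\le\langle Q,W_2'\rangle+\tfrac15\|Q\|+\tfrac1{400}\|Q\|^2+100\Delta^2 .$$
Comparing the two models and averaging over $\Theta$ gives
$$0.2\nu=2\varepsilon\ge\nu\big(0.54-0.22-0.005-0.01-\mathbb E\langle Q,W_2'\rangle\big).$$
Thus $\mathbb E\langle Q,W_2'\rangle\ge0.1$. Let $\mathcal M$ denote the messages together with any shared randomness. Since $W_2'$ is a function of $\mathcal M$, Cauchy–Schwarz yields
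$$\mathbb E\big\|\mathbb E[\Theta\mid\mathcal M]\big\|_F^2\ge kd'/100.\tag{1}$$

*Few bits give little correlation.* Condition on the shared randomness. We may give machine $i$ a matrix $\zeta_t+4\nu\Theta$ for each of its $n$ examples, since it can simulate its data from these.

Let $q_i$ be the probability of the message it sends, given $\Theta$ and the earlier messages. Differentiating the Gaussian density gives
$$s_i:=\nabla_\Theta\ln q_i=4\nu\sqrt n\;\mathbb E[\bar\zeta_i\mid\Theta,\text{ messages }1,\dots,i],$$
where $\bar\zeta_i=n^{-1/2}\sum_t\zeta_t$ is standard Gaussian and independent of $\Theta$ and the earlier messages.

If a standard Gaussian vector has mean $v$ conditionally on an event of probability $q$, then Jensen's inequality gives $e^{\|v\|_2^2}\le e^{\|v\|_2^2/2}/q$, that is, $\|v\|_2^2\le2\ln(1/q)$. Therefore
$$\mathbb E\|s_i\|_F^2\le32n\nu^2\,\mathbb E\ln(1/q_i)\le32n\nu^2b_i .$$

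Given $\Theta$, the $s_i$ are martingale differences. Gaussian integration by parts in $\Theta$ gives $\mathbb E[\Theta\mid\mathcal M]=\mathbb E[\sum_is_i\mid\mathcal M]$. So the left side of (1) is at most $32n\nu^2\sum_ib_i$. We conclude that $\sum_ib_i\ge kd'/(3200n\nu^2)$, which is the claimed bound. ∎

## C Proofs from Section 3

Until the last paragraph, assume $J\le d$. Then $N\le d^4$, so $\lambda=O(\log d)$. Take $C_0$ large enough that there are at most $P^2$ tracks and $8dJ\le P^2$. Put $p_t^\star=\langle W^\star,X_t\rangle$. Note that $|\hat p_t|\le1$, so $B_t$ is Hermitian with $\|B_t\|\le1$.

### C.1 The Ideal Run

For a set $\mathcal I$ of consecutive rounds, let $E_{\mathcal I}(z)$ be the product of $\exp(zB_s)$ over $s\in\mathcal I$, with later rounds on the left. For each track $e$ and each $0\le t\le N$, define
$$A_{e,t}=(\cosh2x_e)^{-|\mathcal I_e\cap[t]|/2}\,E_{\mathcal I_e\cap[t]}(z_e),\qquad U_{e,t}=A_{e,t}[G_e,\delta G_e'].$$

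We first analyze an *ideal run*, which omits Step 6 and sees only part of each quiet sketch.

For each track, this run keeps an initially empty list of orthonormal vectors $v_1,v_2,\dots$. Let $\Pi$ be the projection onto their span. After round $t$, as long as $\|A_{e,t}(I-\Pi)\|>P^6$, it appends a top right singular vector of $A_{e,t}(I-\Pi)$. To make the choice definite, take the normalized projection onto the top singular subspace of the first coordinate vector that is not orthogonal to it. Call the resulting projection $\Pi_{e,t}$, with $\Pi_{e,0}=0$. Then
$$\|A_{e,t}(I-\Pi_{e,t})\|\le P^6.\tag{2}$$
In Step 2 of round $t+1$, the ideal run uses
$$\tilde U_{e,t}=A_{e,t}[G_e,\ \delta\,\Pi_{e,t}G'_e]$$
in place of $U_{e,t}$. Everything in C.1 and C.2 refers to this run, whose law we denote by $\mathbb P$.

Let $\mathcal E_0$ be the event $\sum_e(\|G_e\|_F^2+\|G'_e\|_F^2)\le P^6$. By Markov's inequality, it fails with probability at most $P^{-2}$. On $\mathcal E_0$, (2) gives
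$$\|U_t-\tilde U_t\|_F\le\delta P^6P^3=P^{-4}.\tag{3}$$

**Lemma 3.** *On $\mathcal E_0$, whatever the signs $\xi_t$ are, $\|U_t\|_F\le P^4$ for all $t$.*

**Proof.** By convexity, $\exp(2xb)\le\cosh2x+b\sinh2x$ for $|b|\le1$. Let $S=\sum w_eU_{e,t-1}U_{e,t-1}^*$, summed over the tracks active in round $t$. Then
$$\|U_t\|_F^2\le\|U_{t-1}\|_F^2+\operatorname{tr}(SB_t).$$
Let $p=\operatorname{tr}(S\mathsf X_t)/(1+\operatorname{tr}S)$. By (3) and Lemma 2, $|\hat p_t-p|\le1/N+2P^{-4}\le2/N$. Hence
$$\operatorname{tr}(SB_t)=\tfrac12\xi_t\big((\hat p_t-p)\operatorname{tr}S-p\big)\le\frac{\|U_{t-1}\|_F^2}N+\frac12 .$$
Iterating gives $\|U_t\|_F^2\le3(P^6+N)\le P^8$. ∎

Let $\tau$ be the first round after which some list has at least $J$ vectors, with $\tau=\infty$ if there is none.

**Lemma 4 (the quiet sketch).** *There is an event $\mathcal E_1$ of probability at least $1-P^{-2}$ such that, on $\mathcal E_0\cap\mathcal E_1$, we have $\|A_{e,t}\|\le P^{20}$ for all $e$ and all $t<\tau$.*

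**Proof.** Generate each $\xi_t$ from an independent uniform variable. Fix $e$, and condition on the data and on all underlying randomness except $G_e'$.

The ideal run is now a deterministic procedure that accesses $G'_e$ only through the rows $v_j^*G'_e$. Each $v_j$ is determined by the earlier rows, and is a unit vector orthogonal to the earlier vectors. If the final list has fewer than $J$ vectors, extend it by a fixed rule. By unitary invariance and induction on $j$, the first $J$ rows form a standard complex Gaussian matrix $F_e$ of size $J\times2J$.

Each diagonal entry of $(F_eF_e^*)^{-1}$ is the reciprocal of the squared distance from one row to the span of the others. This squared distance has law $\mathrm{Gamma}(J+1)$, so $\mathbb E\operatorname{tr}(F_eF_e^*)^{-1}=1$. Let $\mathcal E_1$ be the event that $\sigma_{\min}(F_e)\ge P^{-2}$ for every $e$. By Markov's inequality, it fails with probability at most $P^2\cdot P^{-4}$.

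For $t<\tau$, let $R$ have the current list as its columns. Then $R^*G'_e$ consists of rows of $F_e$, so it has a right inverse of norm at most $P^2$. By (3) and Lemma 3,
$$\|A_{e,t}R\|\le P^2\|A_{e,t}RR^*G_e'\|\le P^2\delta^{-1}\|\tilde U_t\|_F\le2P^{19}.$$
Adding (2) finishes the proof. ∎

**Lemma 5.** *On $\mathcal E_0\cap\mathcal E_1$, let $t<\tau$. For every block $\mathcal I$ of level $0\le l\le K$,*
$$\|E_{\mathcal I\cap[t]}(z)\|\le e^\Lambda\qquad\text{for all }z\in\eta_l\mathbb H_1.\tag{4}$$
*Moreover,*
$$\sum_{s\le t}\xi_s(\hat p_s-p_s^\star)\le768\sqrt{N\lambda}.\tag{5}$$

**Proof.** We use induction on $l$. For $l=0$, the norm in (4) is at most $e^{\sqrt\lambda}$.

For $l\ge1$ and unit vectors $u,v$, let $f(z)=u^*E_{\mathcal I\cap[t]}(\eta_lz)v$. We check the hypotheses of Lemma 1.

- On the imaginary axis the product is unitary, so $|f|\le1$.
- The block $\mathcal I$ is a union of at most four blocks of level $l-1$, and $\eta_{l-1}=2\eta_l$. By induction, $|f|\le e^{4\Lambda}$ on $\mathbb H_2$.
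- Each point of $\mathcal Z$ corresponds to a track $e$ on $\mathcal I$, and $(\cosh2x_e)^{|\mathcal I|/2}\le \exp(x_e^24^l)\le P^4$. By Lemma 4, $|f|\le P^{24}=e^{\Lambda/2}$ on $\mathcal Z$.

Lemma 1(b) now gives (4).

For (5), take $l=K$, so that $\mathcal I=[N]$. Let $u=v$ be a top eigenvector of $\sum_{s\le t}B_s$, with eigenvalue $\mu$. Then $f(0)=1$ and $f'(0)=\eta_K\mu$. Letting $z\downarrow0$ in Lemma 1(a) gives
$$\mu\le4\Lambda/\eta_K\le384\sqrt{N\lambda},$$
because $2^K\le2\sqrt N$. Write $W^\star=\mathsf W(\rho^\star)$ with $\operatorname{tr}\rho^\star=1$. The left side of (5) equals $2\operatorname{tr}(\rho^\star\sum_{s\le t}B_s)$, which is at most $2\mu$. ∎

### C.2 The Lists Stay Short

**Lemma 6 (the loud sketch).** $\mathbb P(\mathcal E_0\cap\mathcal E_1\cap\{\tau\le N\})\le2/P$.

**Proof.** Let $c_t^\star=\phi'(p_t^\star,y_t)$. Let $\mathbb Q$ be the law of the ideal run when $\xi_t$ is drawn with mean $c_t^\star/2$ instead of $c_t/2$. Under $\mathbb Q$, the data and the signs are jointly independent of the Gaussian matrices.

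*Step 1: the probability under $\mathbb Q$.* Suppose that $\mathcal E_0$ holds and that track $e$ acquires $v_1,\dots,v_J$ after rounds $t_1\le\dots\le t_J$. Let $a_j$ be the unit left singular vector paired with $v_j$, and let $\sigma_j>P^6$ be the singular value. Then
$$A_{e,t_j}^*a_j\in\sigma_jv_j+\operatorname{span}(v_1,\dots,v_{j-1}).$$
Lemma 3 gives $\|a_j^*A_{e,t_j}G_e\|_2\le P^4$. Therefore
$$\operatorname{dist}\big(v_j^*G_e,\ \operatorname{span}\{v_i^*G_e:i<j\}\big)\le P^{-2}\qquad(1\le j\le J).\tag{6}$$

Condition on the data and the signs. The numbers $\hat p_s$ affect $A_{e,t}$ only through a nonzero scalar factor, which does not change singular subspaces. So $v_1,\dots,v_J$ are determined by $(e,t_1,\dots,t_J)$. There are at most $P^2N^J$ such tuples.

For a fixed tuple, the rows $v_j^*G_e$ are independent standard Gaussian vectors in $\mathbb C^{2J}$. Given the earlier rows, the $j$th inequality in (6) forces at least $J$ independent standard complex Gaussians to have modulus at most $P^{-2}$. This has probability at most $P^{-4J}$. Hence
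$$\mathbb Q(\mathcal E_0\cap\{\tau\le N\})\le P^2N^JP^{-4J^2}\le P^{-J^2}.\tag{7}$$

*Step 2: the likelihood ratio.* Let $\mathcal F_t$ be generated by all the Gaussian matrices and the first $t$ rounds. On $\mathcal F_t$,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_{s\le t}\gamma_s,\qquad\gamma_s=\ln\frac{1+\xi_sc_s/2}{1+\xi_sc_s^\star/2},\qquad|\gamma_s|\le|c_s-c_s^\star|\le2 .$$
In particular, this sum is always at most $2N$.

Suppose that $\beta<\infty$, and set $Y_s=\gamma_s-2\beta\xi_s(\hat p_s-p_s^\star)$. Then $|Y_s|\le6\beta$. Under $\mathbb P$, the mean of $\gamma_s$ over $\xi_s$ is a Kullback–Leibler divergence. Bounding it by the $\chi^2$ divergence shows that it is at most $(c_s-c_s^\star)^2/3$. The standard inequality for convex $\beta$-smooth functions gives
$$\beta c_s(\hat p_s-p_s^\star)\ge\beta\big(\phi(\hat p_s,y_s)-\phi(p_s^\star,y_s)\big)+\tfrac12(c_s-c_s^\star)^2 .$$
The rounding in Step 3 is unbiased, and $W_s\in\mathcal W$ is $\mathcal F_{s-1}$-measurable. By Jensen's inequality,
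$$\mathbb E[Y_s\mid\mathcal F_{s-1}]\le-\beta\big(L_{\mathcal D}(W_s)-L_{\mathcal D}(W^\star)\big)\le0 .$$
The maximal Azuma–Hoeffding inequality gives an event $\mathcal E_2$, of probability at least $1-1/P$, on which $\sum_{s\le t}Y_s\le6\beta\sqrt{2N\lambda}$ for all $t$. If $\beta=\infty$, let $\mathcal E_2$ be the whole space.

*Step 3: change of measure.* On $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\{\tau\le N\}$, inequality (5) applies at time $\tau-1$. For $C_1$ large enough, it follows that
$$\sum_{s\le\tau}\gamma_s\le\min\Big\{2N,\ 2\beta\big(768\sqrt{N\lambda}+2\big)+6\beta\sqrt{2N\lambda}\Big\}\le(J^2-1)\lambda .$$
The event $\mathcal E_0\cap\{\tau\le N,\ \sum_{s\le\tau}\gamma_s\le(J^2-1)\lambda\}$ belongs to $\mathcal F_\tau$. By (7), its $\mathbb P$-probability is at most $P^{J^2-1}P^{-J^2}=1/P$. Adding the probability that $\mathcal E_2$ fails proves the lemma. ∎

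### C.3 Proof of Theorem 2

*Messages.* In Step 6, clip all real and imaginary parts to $[-2P^4,2P^4]$ and round them to the nearest multiple of $P^{-7}e^{-6K\Lambda}$. This takes $O(\lambda^2)$ bits per entry, and so $O(dJ\lambda^4)$ bits per message. When no clipping occurs, the error of one message has Frobenius norm at most $P^{-5}e^{-6K\Lambda}$.

The first machine draws $T$ and passes it on. The machine holding round $T$ takes the factor $\bar V$ of $\rho_T$ from Lemma 2. It rounds the real and imaginary parts toward zero, with total Frobenius error at most $1/P$, and later machines forward the result. For this rounded factor, the output is $\hat W=\mathsf W(\bar V\bar V^*)\in\mathcal W$. It has rank $O(J\lambda^2)$ and satisfies $\|\hat W-W_T\|_1\le2/P$. Forwarding it does not change the order of the message length.

*Coupling.* Run Algorithm 1 and the ideal run with the same data and the same underlying randomness. Let $\mathcal G=\mathcal E_0\cap\mathcal E_1\cap\{\tau=\infty\}$, an event defined by the ideal run. By Lemmas 4 and 6, $\mathbb P(\mathcal G)\ge1-4/P$.

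Suppose that $\mathcal G$ holds and that the two runs have the same $\hat p_s$, and hence the same $\xi_s$, for all $s<t$. The actual state then equals $U_{t-1}$ plus the rounding errors, each multiplied by the later updates on its track.

Any subinterval of a level-$l$ block is a union of at most six blocks of each level $j<l$. A level-$l$ step size lies in $\eta_j\mathbb H_1$ for each such $j$. So by (4), each error is amplified by at most $e^{6K\Lambda}$. By induction over the messages, no clipping occurs and the total error is at most $mP^{-5}\le P^{-4}$.

By (3) and Lemma 2, the unrounded predictions of the two runs in round $t$ then differ by at most $4P^{-4}$. The shift $u_t$ is independent of both predictions. So the probability that they are this close and yet round differently is at most $4NP^{-4}$.

Summing over $t$, we find that with probability at least $1-5/P$, the event $\mathcal G$ holds and the runs agree throughout. In that case (5) holds for Algorithm 1 at $t=N$.

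*Excess risk.* For Algorithm 1, unbiased rounding and convexity give
$$\sum_{t=1}^N\mathbb E\big[L_{\mathcal D}(W_t)-L_{\mathcal D}(W^\star)\big]\le\mathbb E\sum_{t=1}^Nc_t(\hat p_t-p_t^\star)=2\,\mathbb E\sum_{t=1}^N\xi_t(\hat p_t-p_t^\star)\le1536\sqrt{N\lambda}+\frac{20N}P .$$
Divide by $N$ and add $2/P$ for the rounding of the output. Since $\lambda=O(\log d)$ and $J=O(r)$, this proves the theorem when $J\le d$.

*The case $J>d$.* Here $r=\Theta(d)$. Run matrix multiplicative weights on the dilated gradients. On $O(N)$ loss matrices of spectral norm at most $1$, it has regret $O(\sqrt{N\log d})$. Between machines, round the cumulative gradient to spectral accuracy $1/N$, which takes $O(d^2\log(dN))$ bits. Treating each rounding error as an additional round changes the bound by $O(1)$. Returning a uniformly random iterate, rounded as above, completes the proof. ∎
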